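# On the Exact Recovery Limit of Orthogonal Matching Pursuit under Isometry Constants of All Orders

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) is known to recover every $K$-sparse signal in $K$ iterations if $\delta_{K+1}<1/\sqrt{K+1}$, or if the columns have unit norm and $\delta_2<1/(2K-1)$. Each bound is sharp for its own order and ignores all the others. In this paper, we determine the weakest condition on the whole sequence of isometry constants that guarantees recovery in $K$ iterations. The condition is that an explicit convex program in four variables has value less than one. Whenever a matrix violates it, OMP fails for a matrix with exactly the same isometry constants. As a consequence, we obtain the sharp bound of every order $2\le s\le K+1$. For $s\ge4$ it is $\delta_s<(\sqrt s-1)/(K+1-\sqrt s)$, and for unit-norm columns and $s\ge7$ it is $\delta_s<\sqrt{s-1}/K$.**

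***Index Terms*—Compressed sensing, orthogonal matching pursuit (OMP), restricted isometry property (RIP), mutual coherence, symmetrization.**

## I. Introduction

### A. Orthogonal Matching Pursuit

The basic problem of compressed sensing is to find a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from the measurements
$$\mathbf y=\mathbf{\Phi x},\qquad \mathbf\Phi=(\varphi_1,\dots,\varphi_n)\in\mathbb R^{m\times n}.$$
OMP builds the support one index at a time, as described in Table I. We assume throughout that $2\le K<n$. We say that OMP *recovers* $\mathbf x$ if its output is $\mathbf x$ however ties are broken.

**TABLE I. OMP Algorithm**

| Step | Operation |
|---|---|
| Start | $k=0$, $T^0=\emptyset$, $\hat{\mathbf x}^0=\mathbf 0$, $\mathbf r^0=\mathbf y$. |
| While $k<K$ and $\mathbf r^k\neq\mathbf 0$ | Increase $k$ by one. |
| | Choose $t^k$ maximizing $\lvert\langle\varphi_j,\mathbf r^{k-1}\rangle\rvert$ over $j$, and set $T^k=T^{k-1}\cup\{t^k\}$. |
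| | Let $\hat{\mathbf x}^k$ minimize $\lVert\mathbf y-\mathbf{\Phi v}\rVert_2$ over $\mathbf v$ supported in $T^k$. |
| | Set $\mathbf r^k=\mathbf y-\mathbf\Phi\hat{\mathbf x}^k$. |
| Output | $\hat{\mathbf x}^k$. |

The isometry constant $\delta_s=\delta_s(\mathbf\Phi)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|\mathbf v\|_2^2\le\|\mathbf{\Phi v}\|_2^2\le(1+\delta)\|\mathbf v\|_2^2\tag{1}$$
for all $s$-sparse $\mathbf v$. Davenport and Wakin [1] proved that OMP recovers all $K$-sparse vectors if $\delta_{K+1}<1/(3\sqrt K)$. Wang and Shim [2] and Mo and Shen [3] relaxed this to $\delta_{K+1}<1/(\sqrt K+1)$. Mo [4] then obtained the sharp bound of this order,
$$\delta_{K+1}<\frac1{\sqrt{K+1}}.\tag{2}$$

Other constants lead to other guarantees. For unit-norm columns ($\delta_1=0$), $\delta_2$ is the mutual coherence, and Tropp's condition [5]
$$\delta_2<\frac1{2K-1}\tag{3}$$
is sufficient and sharp [6]. Wang, Kwon, and Shim [7] gave the order-$K$ bound $\delta_K<\sqrt{K-1}/(\sqrt{K-1}+K)$. Kim, Wang, and Shim [8] found the sharp bound on $\delta_{K+1}$ for orthogonal least squares with unit-norm columns, whose first step is that of OMP. Another sufficient condition is [9], [10]
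$$\delta_K+\sqrt K\,\theta_{K,1}<1,\tag{4}$$
where $\theta_{K,1}$ is a restricted orthogonality constant (see Section III-C). Larger isometry constants are admissible if more than $K$ iterations are allowed [11], [12]. As in [2], we allow only $K$.

Since (2) is sharp, a better theorem must use more information than $\delta_{K+1}$. In this paper, we identify exactly which sequences $(\delta_1,\delta_2,\dots)$ guarantee recovery. The answer involves the $(K+1)\times(K+1)$ matrices
$$\mathbf H=\mathbf H(a,b,c,d)=\begin{pmatrix}(a-b)\mathbf I_K+b\mathbf 1\mathbf 1'&c\mathbf 1\\ c\mathbf 1'&d\end{pmatrix},\tag{5}$$
where $\mathbf 1\in\mathbb R^K$ is the all-ones vector and the prime denotes transposition. Let $\|\mathbf H\|_{(s)}$ be the maximum of $|\mathbf v'\mathbf{Hv}|$ over $s$-sparse unit vectors $\mathbf v$. Put $f(\mathbf H)=a+(K-1)b+Kc$ and
$$\Gamma_K=\max\big\{f(\mathbf H):\ \|\mathbf H\|_{(s)}\le\delta_s\ \text{ for }1\le s\le K+1\big\}.\tag{6}$$
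The feasible set is compact and contains $\mathbf 0$. Lemma 3 gives the constraints in closed form, and shows that (6) is a second-order cone program in the four variables $a,b,c,d$.

*Theorem 1 (**Optimal recovery condition of OMP**):*

(i) If $\Gamma_K<1$, then OMP recovers every $K$-sparse vector $\mathbf x$ from $\mathbf y=\mathbf{\Phi x}$ in $\|\mathbf x\|_0$ iterations.

(ii) If $\Gamma_K\ge1$, then there is a matrix $\mathbf\Psi\in\mathbb R^{(m+K+1)\times(n+K+1)}$ with $\delta_s(\mathbf\Psi)=\delta_s(\mathbf\Phi)$ for every $s$, for which OMP does not recover all $K$-sparse vectors. If $\Gamma_K>1$, no rule for breaking ties avoids failure.

Thus every sufficient condition that involves only isometry constants implies $\Gamma_K<1$. When a single order is known, the limit has a closed form.

*Theorem 2 (**Sharp bound of every order**):* Let $2\le s\le K+1$.

(i) OMP recovers every $K$-sparse vector if $\delta_s<\Delta(K,s)$, where
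$$\Delta(K,s)=\begin{cases}\dfrac{s}{4K-s},& s\le\min\{3,K\},\\[3mm] \dfrac{\sqrt s-1}{K+1-\sqrt s},&\text{otherwise.}\end{cases}\tag{7}$$

(ii) If the columns have unit norm, it suffices that $\delta_s<\Delta_{\rm u}(K,s)$, where
$$\Delta_{\rm u}(K,s)=\begin{cases}\dfrac{s-1}{2K-1},& s\le3,\\[3mm] \dfrac{\sqrt{s-1}}{K},& s\ge4,\ \ K(s-2)\ge2(K-1)\sqrt{s-1},\\[3mm] \left(\dfrac{K-1}{s-2}+\dfrac{K^2(s-2)}{4(K-1)(s-1)}\right)^{-1},&\text{otherwise.}\end{cases}\tag{8}$$
The middle case includes every $s\ge7$.

In both parts, OMP can fail when $\delta_s$ equals the bound.

The extreme orders reproduce known results. At $s=K+1$, (7) is Mo's bound, and (8) gives the constants of [8], namely $2/3$ for $K=2$, $4/7$ for $K=3$, and $1/\sqrt K$ for $K\ge4$. At $s=2$, (8) is Tropp's bound. To the best of our knowledge, Theorem 1 and the sharp bounds of orders $3\le s\le K$ are new.

### B. The Sharpness of the Proposed Bound

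Our counterexamples rest on the following construction. Suppose that $\mathbf H$ has the form (5) and
$$f(\mathbf H)\ge1,\qquad\lambda_{\max}(\mathbf H)<1.\tag{9}$$
Then $\mathbf A=(\mathbf I-\mathbf H)^{1/2}$ satisfies $\delta_s(\mathbf A)=\|\mathbf H\|_{(s)}$. For $\mathbf x=(1,\dots,1,0)'$, the correlations in the first iteration are
$$\mathbf A'\mathbf{Ax}=(1-p,\dots,1-p,-Kc)',\qquad p=a+(K-1)b.$$
Since $p=\mathbf x'\mathbf{Hx}/K$, (9) gives $Kc\ge1-p>0$. Hence OMP may choose the index $K+1$, and it must do so if $f(\mathbf H)>1$. The remaining $K-1$ iterations cannot collect the support, so recovery fails.

*Example 1 (OMP may fail under $\delta_s=\Delta(K,s)$):* Let $\omega=1$ in the first case of (7), and $\omega=\sqrt s-1$ in the second. Put
$$\mathbf w=(1,\dots,1,\omega)'\in\mathbb R^{K+1},\qquad N=s-1+\omega^2,\qquad \mathbf H=\delta\Big(\frac2N\mathbf{ww}'-\mathbf I\Big).$$
Either $\omega\ge1$ or $s=K+1$, so the squares of any $s$ entries of $\mathbf w$ sum to at most $N$. Every $s\times s$ principal submatrix of $\mathbf H$ therefore has its eigenvalues in $[-\delta,\delta]$, and $-\delta$ is one of them. Thus $\|\mathbf H\|_{(s)}=\delta$.

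In the two cases $N=s$ and $N=2\sqrt s(\sqrt s-1)$, respectively, so
$$f(\mathbf H)=\delta\Big(\frac{2K(1+\omega)}N-1\Big)=\frac{\delta}{\Delta(K,s)}.$$
Also, $\lambda_{\max}(\mathbf H)=\delta\big(2(K+\omega^2)/N-1\big)<f(\mathbf H)$, because $0<\omega<K$. Hence (9) holds for $\delta=\Delta(K,s)$. For slightly larger $\delta$, it holds with $f(\mathbf H)>1$.

### C. Sensing Matrices Covered by the Proposed Bound

A bound on $\delta_s$ of the order of magnitude $\sqrt s/K$ can be derived from (4) by comparing constants of different orders. The contribution of Theorem 2 is the exact limit. The next example shows that it covers matrices which (2)–(4) miss.

*Example 2:* Let $7\le s\le K$ and $0<\delta<\sqrt{s-1}/K$. Let $\mathbf\Phi'\mathbf\Phi$ be block diagonal, with unit diagonal and three positive definite blocks:

- a $2\times2$ block with off-diagonal entries $\delta$;
- a $(K+1)\times(K+1)$ block with all off-diagonal entries $\delta/(s-1)$;
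- the block $\mathbf I-\mathbf H(0,0,\delta/\sqrt{s-1},0)$.

For $2\le t\le K+1$, put $\rho=(t-1)/(s-1)$. The isometry constants of order $t$ of the blocks are $\delta$, $\delta\rho$, and $\delta\sqrt\rho$, so $\delta_t=\delta\max\{1,\rho\}$. In particular $\delta_s=\delta$, and Theorem 2(ii) guarantees recovery.

As $\delta\to\sqrt{s-1}/K$, however,
$$\delta_t\to\frac{\sqrt{t-1}}K\max\{\rho^{1/2},\rho^{-1/2}\}.$$
No valid bound of order $t$ exceeds $\sqrt{t-1}/K$, since $\mathbf H(0,0,1/K,0)$ satisfies (9). So for $\delta$ near its limit, the matrix violates the bound of every order $t\ne s$. It also violates (4), because the third block gives $\sqrt K\theta_{K,1}\ge K\delta/\sqrt{s-1}\to1$ while $\delta_K\ge\delta$. For $s=\lceil\sqrt K\rceil$ and large $K$, both (2) and (3) are missed by a factor of order $K^{1/4}$.

## II. Proof of Theorems 1 and 2

### A. Notations

The $i$-th coordinate vector is $\mathbf e_i$, and $\|\cdot\|$ is the spectral norm of a matrix. For $\mathbf H=\mathbf H(a,b,c,d)$ and $1\le r\le K$, we write
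$$p_r=a+(r-1)b,\qquad \mathbf B_r=\begin{pmatrix}p_r&\sqrt r\,c\\ \sqrt r\,c&d\end{pmatrix}.$$
Then $f(\mathbf H)=p_K+Kc$ and
$$\|\mathbf B_r\|=\tfrac12\Big(|p_r+d|+\sqrt{(p_r-d)^2+4rc^2}\Big).\tag{10}$$

### B. Proof of Theorem 1

We begin with two lemmas on matrices of the form (5).

*Lemma 3 (Explicit constraints):* We have
$$\begin{aligned}\|\mathbf H\|_{(1)}&=\max\{|a|,|d|\},\\ \|\mathbf H\|_{(s)}&=\max\{|a-b|,|p_s|,\|\mathbf B_{s-1}\|\}\qquad(2\le s\le K),\\ \|\mathbf H\|_{(K+1)}&=\max\{|a-b|,\|\mathbf B_K\|\}.\end{aligned}$$

*Proof:* The quantity $\|\mathbf H\|_{(s)}$ is the largest spectral norm of an $s\times s$ principal submatrix. The submatrix on $r$ of the first $K$ indices has the eigenvalue $p_r$ on constant vectors. It has the eigenvalue $a-b$ on their orthogonal complement, which has dimension $r-1$. When the last index is added, the latter eigenvectors persist, and the matrix acts as $\mathbf B_r$ on the remaining two dimensions. ■

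The next lemma is the main step. It replaces an arbitrary vector by one with equal entries, and does not increase the isometry constant of any order.

*Lemma 4 (Weighted symmetrization):* Let $|T|=K$ and $j\notin T$, and let $\mathbf u$ be a unit vector supported in $T$. Then there is a matrix $\mathbf H$, feasible in (6), with
$$p_K=1-\|\mathbf{\Phi u}\|_2^2,\qquad\sqrt K\,c=|\langle\varphi_j,\mathbf{\Phi u}\rangle|.\tag{11}$$

*Proof:* Choose $\varepsilon\in\{-1,1\}$ with $\varepsilon\langle\varphi_j,\mathbf{\Phi u}\rangle\le0$. Let $\pi$ be a uniformly random bijection from $\{1,\dots,K\}$ to $T$, and define the $n\times(K+1)$ matrix
$$\mathbf V=\big(\sqrt K\,u_{\pi(1)}\mathbf e_{\pi(1)},\ \dots,\ \sqrt K\,u_{\pi(K)}\mathbf e_{\pi(K)},\ \varepsilon\mathbf e_j\big).$$
Its columns are orthogonal, and $\mathbb E[Ku_{\pi(k)}^2]=\|\mathbf u\|_2^2=1$ for each $k$. Hence $\mathbb E[\mathbf V'\mathbf V]=\mathbf I$. Set
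$$\mathbf H=\mathbf I-\mathbb E[\mathbf V'\mathbf\Phi'\mathbf{\Phi V}].$$
Permuting the first $K$ columns of $\mathbf V$ does not change its distribution. Therefore the symmetric matrix $\mathbf H$ has the form (5).

For every $\mathbf v\in\mathbb R^{K+1}$,
$$\mathbf v'\mathbf{Hv}=\mathbb E\big[\|\mathbf{Vv}\|_2^2-\|\mathbf{\Phi Vv}\|_2^2\big].\tag{12}$$
If $\mathbf v$ is $s$-sparse, then so is $\mathbf{Vv}$ for every $\pi$. By (1),
$$|\mathbf v'\mathbf{Hv}|\le\delta_s\,\mathbb E\|\mathbf{Vv}\|_2^2=\delta_s\|\mathbf v\|_2^2,$$
so $\mathbf H$ is feasible.

Finally, let $\mathbf z=(1,\dots,1,0)'/\sqrt K$. Then $\mathbf{Vz}=\mathbf u$ for every $\pi$, and consequently
$$p_K=\mathbf z'\mathbf{Hz}=1-\|\mathbf{\Phi u}\|_2^2,\qquad \sqrt K\,c=\mathbf e_{K+1}'\mathbf{Hz}=-\varepsilon\langle\varphi_j,\mathbf{\Phi u}\rangle.$$
This is (11). ■

We now treat the first iteration, and then extend the conclusion to later iterations by the induction used in [2] and [5].

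*Lemma 5 (Initial step condition):* Let $|S|\le K$ and $j\notin S$, and let $\mathbf u\ne\mathbf 0$ be supported in $S$. Then
$$\max_{i\in S}|\langle\varphi_i,\mathbf{\Phi u}\rangle|-|\langle\varphi_j,\mathbf{\Phi u}\rangle|\ge\frac{1-\Gamma_K}{\sqrt K}\|\mathbf u\|_2.\tag{13}$$

*Proof:* We may assume that $\|\mathbf u\|_2=1$. Since $n>K$, there is a set $T\supseteq S$ of size $K$ that avoids $j$. Lemma 4 gives
$$1-\|\mathbf{\Phi u}\|_2^2+\sqrt K\,|\langle\varphi_j,\mathbf{\Phi u}\rangle|=f(\mathbf H)\le\Gamma_K.$$
As in [4], we also have
$$\|\mathbf{\Phi u}\|_2^2=\sum_{i\in S}u_i\langle\varphi_i,\mathbf{\Phi u}\rangle\le\sqrt K\max_{i\in S}|\langle\varphi_i,\mathbf{\Phi u}\rangle|.$$
Combining the two inequalities proves (13). ■

*Lemma 6 (Inductive step):* Let $\Gamma_K<1$, and let $S$ be the support of a $K$-sparse vector $\mathbf x$. If $T^k\subsetneq S$, then $\mathbf r^k\ne\mathbf 0$ and $t^{k+1}\in S\setminus T^k$.

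*Proof:* We have $\mathbf r^k=\mathbf{\Phi u}$ with $\mathbf u=\mathbf x-\hat{\mathbf x}^k$. This vector is supported in $S$ and is nonzero on $S\setminus T^k$. By (13), the largest correlation with $\mathbf r^k$ is positive and is attained only in $S$. It is not attained in $T^k$, because the least squares residual is orthogonal to the selected columns. ■

*Proof of Theorem 1:* (i) By Lemma 6, $T^k=S$ after $k=|S|$ iterations, and then $\mathbf r^k=\mathbf 0$. By (13), $\mathbf{\Phi u}\ne\mathbf 0$ for every nonzero $\mathbf u$ supported in $S$. Hence $\hat{\mathbf x}^k=\mathbf x$.

(ii) Let $\mathbf H$ attain the maximum in (6), and let $\lambda=\lambda_{\max}(\mathbf H)$.

If $\lambda<1$, then (9) holds. OMP fails for $\mathbf A=(\mathbf I-\mathbf H)^{1/2}$, and no tie is involved if $\Gamma_K>1$.

If $\lambda\ge1$, let $\mathbf A=(\mathbf I-\mathbf H/\lambda)^{1/2}$. This matrix has a null vector $\mathbf w\ne\mathbf 0$. The distinct $K$-sparse vectors $(w_1,\dots,w_K,0)'$ and $(0,\dots,0,-w_{K+1})'$ then have the same measurements, so no algorithm recovers both.

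In either case, $\delta_s(\mathbf A)\le\delta_s(\mathbf\Phi)$ for $s\le K+1$. The same holds for larger $s$, since $\mathbf A$ has only $K+1$ columns and $\delta_s(\mathbf\Phi)$ is nondecreasing in $s$. The block diagonal matrix $\mathbf\Psi=\operatorname{diag}(\mathbf A,\mathbf\Phi)$ therefore satisfies
$$\delta_s(\mathbf\Psi)=\max\{\delta_s(\mathbf A),\delta_s(\mathbf\Phi)\}=\delta_s(\mathbf\Phi)$$
for all $s$. Columns in different blocks are orthogonal, so the failure persists when the signals are padded with zeros. ■

### C. Proof of Theorem 2

*Proof of part (i):* Sharpness was shown in Example 1. By Theorem 1, it remains to prove that $f(\mathbf H)\le\delta/\Delta(K,s)$ whenever $\|\mathbf H\|_{(s)}\le\delta$.

Write $p=p_{s-1}$. By Lemma 3, and because a column of $\mathbf B_{s-1}$ has length at most $\|\mathbf B_{s-1}\|$,
$$|a-b|\le\delta,\qquad p^2+(s-1)c^2\le\delta^2.\tag{14}$$
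The first inequality gives $(s-1)b=p-(a-b)\le p+\delta$. The second gives $p+(s-1)c\le\sqrt s\,\delta$ by the Cauchy–Schwarz inequality. Hence
$$\begin{aligned}f(\mathbf H)&=p+(K+1-s)b+Kc\\ &\le\frac{(K+1-s)\delta+K\big(p+(s-1)c\big)}{s-1}\\ &\le\frac{K+1-s+K\sqrt s}{s-1}\,\delta=\frac{K+1-\sqrt s}{\sqrt s-1}\,\delta.\end{aligned}$$
This settles the second case of (7).

In the first case $s\le K$, so Lemma 3 also gives $|p_s|\le\delta$. If $s=2$, then $|a\pm b|\le\delta$, so $|a|+|b|\le\delta$. Together with $|c|\le\delta$, this yields $f(\mathbf H)\le(2K-1)\delta$.

If $s=3\le K$, then $a+2b\le\delta$. Moreover, (14) gives $b-a\le\delta$ and, by the Cauchy–Schwarz inequality, $a+b+4c\le3\delta$. Since $5K/12>1$,
$$f(\mathbf H)=\frac K4(a+b+4c)+\frac K6(a+2b)+\Big(\frac{5K}{12}-1\Big)(b-a)\le\Big(\frac{4K}3-1\Big)\delta,$$
as required. ■

For unit-norm columns, the program (6) reduces to one variable. Let $b_0=1/(2K-1)$, and put
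$$c(b)=\frac{1-(K-1)b}K,\qquad h_s(b)=\frac{(s-2)b+\sqrt{(s-2)^2b^2+4(s-1)c(b)^2}}2.$$

*Lemma 7 (Unit-norm columns):* For $b\in[0,b_0]$, the matrix $\mathbf H_b=\mathbf H(0,b,c(b),0)$ satisfies (9), and $\|\mathbf H_b\|_{(s)}=h_s(b)$ for $2\le s\le K+1$. If $\delta_1=0$, then $\Gamma_K\ge1$ if and only if some $b\in[0,b_0]$ satisfies
$$h_s(b)\le\delta_s\quad\text{for all }2\le s\le K+1.\tag{15}$$

*Proof:* By (10), $\|\mathbf B_{s-1}\|=h_s(b)$. On $[0,b_0]$ we have $c(b)\ge b$, and hence $h_s(b)\ge(s-1)b$, with equality at $b_0$. Lemma 3 now gives $\|\mathbf H_b\|_{(s)}=h_s(b)$. In particular, $h_s$ is convex, so
$$\lambda_{\max}(\mathbf H_b)\le h_{K+1}(b)\le\max\{1/\sqrt K,\ Kb_0\}<1.$$
Also $f(\mathbf H_b)=1$. This proves the first assertion and shows that (15) implies $\Gamma_K\ge1$.

Conversely, let $\delta_1=0$, and let $\mathbf H$ be feasible with $f(\mathbf H)\ge1$. Then $a=d=0$, so the norms in Lemma 3 depend only on $|b|$ and $|c|$. After taking absolute values and scaling down, we may assume that $b,c\ge0$ and $f(\mathbf H)=1$, that is, $c=c(b)$.

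If $b\le b_0$, then (15) holds. If $b>b_0$, we show that (15) holds at $b_0$. For $s\le K$,
$$\delta_s\ge p_s=(s-1)b\ge h_s(b_0).$$
For $s=K+1$, the Rayleigh quotient of $\mathbf H$ at the all-ones vector gives
$$\delta_{K+1}\ge\frac{2+(K-1)(K-2)b}{K+1}\ge\frac{2+(K-1)(K-2)b_0}{K+1}=Kb_0=h_{K+1}(b_0).$$
■

*Proof of part (ii):* By Theorem 1 and Lemma 7, the condition $\delta_s<\min_{[0,b_0]}h_s$ is sufficient. It is sharp, because $(\mathbf I-\mathbf H_b)^{1/2}$ has unit-norm columns and OMP fails for it. We compute the minimum.

For $s=2$, $h_2(b)=c(b)$ has the minimum $1/(2K-1)$. Let $s\ge3$, $h=h_s(b)$, and $\tau=c(b)/h$. As $b$ runs over $[0,b_0]$, the ratio $b/c(b)$ increases from $0$ to $1$, and $\tau$ decreases from $1/\sqrt{s-1}$ to $1/(s-1)$. From $h^2=(s-2)bh+(s-1)c(b)^2$ we get
$$\frac1h=\frac{(K-1)b+Kc(b)}h=\frac{K-1}{s-2}\big(1-(s-1)\tau^2\big)+K\tau.\tag{16}$$
This concave quadratic has its vertex at
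$$\tau^*=\frac{K(s-2)}{2(K-1)(s-1)}.$$
If $s=3$, then $\tau^*\le1/2$, so (16) is largest at $\tau=1/2$. If $s\ge4$, then $\tau^*>1/(s-1)$, so it is largest at $\tau=\min\{\tau^*,1/\sqrt{s-1}\}$. Substituting these values gives (8). Finally, $s-2\ge2\sqrt{s-1}$ for $s\ge7$, so these orders belong to the middle case. ■

## III. Discussions

In this section, we relate Theorem 1 to earlier bounds, derive sharp conditions involving two orders, and extend the theorem to other constants.

### A. Revisiting Earlier Bounds

The bounds of order $K+1$ are upper estimates of $\Gamma_K$. Estimating $p_K$ and $\sqrt Kc$ separately gives $\Gamma_K\le\delta_K+\sqrt K\delta_{K+1}$, which leads to the bound of Wang and Shim [2]. Estimating them jointly through (14) gives $\Gamma_K\le\sqrt{K+1}\,\delta_{K+1}$, which is Mo's bound [4]. At order $K\ge4$, (7) reads
$$\delta_K<\Big(\sqrt K+\frac1{\sqrt K-1}\Big)^{-1},$$
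which is strictly weaker than the condition of [7].

For $\ell_1$ minimization, the sharp bound of order $2\le s\le K$ is $\delta_s<s/(4K-s)$ [13], [14]. By (7), OMP has exactly the same limit for $s\le4$. Its limit is strictly smaller for $s\ge5$, since then $4(\sqrt s-1)<s$.

Averaging over a symmetry group is a classical device, and averages over subsets are used in [14] to handle low orders. The particular feature of Lemma 4 is the weighting by the entries of $\mathbf u$. The map $\mathbf V$ need not be an isometry, but it is one on average, and it preserves sparsity of every order at once. Signals with equal magnitudes have long been regarded as the hardest for OMP, and Herzet, Drémeau, and Soussen [15] confirmed this for coherence conditions. Lemma 4 shows that such signals are a worst case under any combination of isometry constants.

### B. Conditions Involving Two Orders

Since $h_s$ is convex, each inequality in (15) defines an interval, possibly empty. Finitely many intervals that meet pairwise have a common point. So for unit-norm columns, whenever the isometry constants guarantee recovery, two of them already do.

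We record two explicit conditions. The first combines the coherence with $\delta_{K+1}$. The second describes the passage from the bound $1/\sqrt K$ to the bound $1/\sqrt{K+1}$ as the column norms are allowed to vary.

*Corollary 8:* Let $K\ge4$. OMP recovers every $K$-sparse vector under either of the following conditions.

(a) $\delta_1=0$, $\ \frac1{2K-1}\le\delta_2\le\frac1K$, and
$$\delta_{K+1}<\tfrac12\Big(1-K\delta_2+\sqrt{(1-K\delta_2)^2+4K\delta_2^2}\Big).$$

(b) $\delta_1\le\frac1{K+1}$ and
$$\delta_{K+1}<\sqrt{\delta_1^2+(1-\delta_1)^2/K}.$$

The bounds are sharp for each admissible value of $\delta_2$ and $\delta_1$, respectively.

*Proof:* (a) Put $b^*=(1-K\delta_2)/(K-1)\in[0,b_0]$. The inequality $h_2(b)\le\delta_2$ means that $b\ge b^*$. By (8), the convex function $h_{K+1}$ is minimized at $0$, so it is nondecreasing. The hypothesis is $\delta_{K+1}<h_{K+1}(b^*)$, so (15) has no solution and $\Gamma_K<1$. The matrix $\mathbf H_{b^*}$ shows sharpness.

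(b) Write $\eta=\delta_1$, and let $D$ be the stated bound. Suppose that $\Gamma_K\ge1$. By scaling, some feasible $\mathbf H$ has $f(\mathbf H)=1$, so $c=(1-p)/K$ with $p=p_K$.

Put $\gamma=2(1-\eta)/K-\eta$. Since $\eta\le(1-\eta)/K$ and $K\ge4$, we have $0\le\gamma\le(1-\eta)/\sqrt K\le D$. By (10) and the Cauchy–Schwarz inequality,
$$\begin{aligned}D\|\mathbf B_K\|&\ge\gamma\,\frac{p+d}2+\eta\,\frac{p-d}2+\frac{(1-\eta)(1-p)}K\\ &=\frac{1-\eta}K+\Big(\frac{1-\eta}K-\eta\Big)d\ \ge\ D^2,\end{aligned}$$
where the last step uses $d\ge-\eta$. Thus $\delta_{K+1}\ge D$, contrary to the hypothesis.

For sharpness, take $\mathbf H=\mathbf H\big(0,\frac\eta{K-1},\frac{1-\eta}K,-\eta\big)$. It has $f(\mathbf H)=1$, $\|\mathbf H\|_{(1)}=\eta$, and $\|\mathbf H\|_{(K+1)}=D<1$, so (9) holds. ■

### C. One-Sided and Orthogonality Constants

Let $\delta_s^-$ and $\delta_s^+$ be the least nonnegative constants for which the left and right inequalities in (1) hold, respectively. Let $\theta_{s,t}$ be the least constant such that
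$$|\langle\mathbf{\Phi v},\mathbf{\Phi w}\rangle|\le\theta_{s,t}\|\mathbf v\|_2\|\mathbf w\|_2$$
for all $s$-sparse $\mathbf v$ and $t$-sparse $\mathbf w$ with disjoint supports. Define $\widetilde\Gamma_K\le\Gamma_K$ as the maximum of $f(\mathbf H)$ over matrices (5) subject to
$$-\delta_s^+\|\mathbf v\|_2^2\le\mathbf v'\mathbf{Hv}\le\delta_s^-\|\mathbf v\|_2^2,\qquad|\mathbf v'\mathbf{Hw}|\le\theta_{s,t}\|\mathbf v\|_2\|\mathbf w\|_2\tag{17}$$
for all $s,t$ and all such $\mathbf v,\mathbf w\in\mathbb R^{K+1}$.

*Theorem 9 (Extended recovery condition):* Theorem 1 holds with $\widetilde\Gamma_K$ in place of $\Gamma_K$. In part (ii), $\mathbf\Psi$ can then be chosen to share all the constants $\delta_s^-$, $\delta_s^+$, and $\theta_{s,t}$ with $\mathbf\Phi$.

*Proof:* By (12), the matrix constructed in Lemma 4 satisfies the first constraint in (17). If $\mathbf v$ and $\mathbf w$ have disjoint supports, then so do $\mathbf{Vv}$ and $\mathbf{Vw}$. Hence
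$$|\mathbf v'\mathbf{Hw}|=\big|\mathbb E\langle\mathbf{\Phi Vv},\mathbf{\Phi Vw}\rangle\big|\le\theta_{s,t}\,\mathbb E\big[\|\mathbf{Vv}\|_2\|\mathbf{Vw}\|_2\big]\le\theta_{s,t}\|\mathbf v\|_2\|\mathbf w\|_2,$$
by the Cauchy–Schwarz inequality and $\mathbb E[\mathbf V'\mathbf V]=\mathbf I$. Lemmas 5 and 6, and with them part (i), therefore hold for $\widetilde\Gamma_K$.

For part (ii), build $\mathbf A$ and $\mathbf\Psi$ from a maximizer as before. Division by $\lambda\ge1$ preserves (17), so none of the constants of $\mathbf A$ exceeds the corresponding constant of $\mathbf\Phi$. Each constant of a block diagonal matrix is the maximum of those of its blocks; for $\theta_{s,t}$ this follows from the Cauchy–Schwarz inequality. Thus $\mathbf\Psi$ and $\mathbf\Phi$ have the same constants. ■

The constraints (17) imply $p_K\le\delta_K^-$ and $\sqrt K|c|\le\theta_{K,1}$. Hence $\widetilde\Gamma_K\le\delta_K+\sqrt K\theta_{K,1}$, and Theorem 9 contains (4) as well.

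## IV. Conclusion

We have shown that the isometry constants of a matrix guarantee recovery of all $K$-sparse signals by $K$ iterations of OMP exactly when $\Gamma_K<1$. This condition is strictly weaker than the bounds of Wang and Shim, of Mo, and of Tropp. It yields the sharp bound of every order from $2$ to $K+1$, with or without normalized columns. The same reduction gives the exact limit when one-sided and orthogonality constants are also known. Any further improvement of the uniform $K$-iteration guarantee must therefore use information about the matrix beyond these constants.
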